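# The Price of Integer Bitloading in Multiuser Digital Subscriber Lines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spectra for digital subscriber lines (DSL) are often designed with continuous bitloading, although modems load whole bits. This paper determines the worst-case cost of that restriction. We assume synchronized tones, crosstalk treated as noise, total power constraints without spectral masks, and that a tone may be shared between several loadings. For any number of lines and any crosstalk, integer bitloading then gives every line at least a fraction ln 2 of its continuous rate, provided that the maximum bitloading is at least four. With no maximum bitloading, the loss is at most a factor 1/ln 2 (1.59 dB) in the SNR gap. Both constants are optimal and equal the single-line worst case. With no maximum bitloading, the worst additive loss is half a bit per line and tone, to within 10⁻¹¹. For a fixed maximum bitloading, the rounding can be computed to additive accuracy ε in a number of operations polynomial in the number of lines and 1/ε.**

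***Index Terms*—Digital subscriber line (DSL), discrete bitloading, dual decomposition, dynamic spectrum management, interference channel.**

## I. Introduction

INTEGER bitloading is a basic constraint in discrete multitone (DMT) transmission. On an isolated line it is well understood [2], [3]. A fractional bitloading is imitated by alternating between the two adjacent integers, at a small cost in power.

Crosstalk breaks this argument. A line that adds a bit forces its neighbors to raise their power, which forces the first line to raise its power again. Two lines that round up together may reach a combination that no finite power supports. Rounding every line down is safe, but can cost a full bit per tone, and on weak tones it removes the entire rate.

Cendrillon *et al.* [1] gave optimal spectrum balancing algorithms for both continuous and discrete bitloading. In their ADSL example, the integer constraint lowers the optimal rate only from 7.4 to 7.3 Mbps, while iterative waterfilling falls from 3.6 to 3.1 Mbps. This raises a question: can a large or strongly coupled binder make integer bitloading expensive even under optimal control?

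This paper answers the question for networks with total power constraints, no spectral masks, and tones that may be shared. Suppose that some spectra give a line the continuous bitloading $\log_2(1+\gamma)$ on a tone. With no maximum bitloading, we show that integer loadings can give it any average below

$$\frac{\gamma}{\gamma+2}+\frac{\gamma}{\gamma+4}+\frac{\gamma}{\gamma+8}+\cdots$$

bits. This holds for all lines at once, and no line uses more average power on any tone. It follows that crosstalk does not increase the worst-case loss, whether measured as a fraction of the rate or in SNR gap. The worst additive loss is essentially half a bit, half of what rounding down can lose.

Earlier work on multiuser discrete bitloading has concentrated on computation, through exhaustive per-tone search [1] or column generation [4]. The duality results of [5] and [6] justify convexification across tones, but do not compare integer with continuous loading. Single-user loading cannot simply be iterated, since the resulting game may have no Nash equilibrium [7].

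The closest guarantees that we know come from wireless scheduling. Signal strengthening [8, Th. 4.1] raises the signal requirement by a factor $g$ using at most $\lceil 2g\rceil^2$ times as many slots. It is used in [9] to discretize powers at a constant-factor loss. In [10], flexible rates are reduced to single thresholds with an $\mathcal O(\log N)$ loss for $N$ links. These methods do not give sharp constants. We know of no earlier determination of the worst-case loss in a multiuser channel.

Two known ideas enter our proof. One is local search on a quadratic potential with zero diagonal, as in Lovász's graph partition theorem [11] and Hopfield's networks [12]. The other is the comparison of a nonreversible Markov chain with its symmetrization [13, Lemma 2.5]. The main new step is to identify the rate function for which these ideas round with no loss.

Section II gives the system model and Section III formulates the problem. Section IV develops the rounding theorem and algorithm. Section V derives the sharp constants, and Section VI concludes.

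## II. System Model

We use the synchronous DMT model of [1], with $N$ users and $K$ tones. On tone $k$, user $n$ has power spectral density (PSD) $s_k^n\ge0$ and noise PSD $\sigma_k^n>0$. The channel from transmitter $m$ to receiver $n$ is $h_k^{n,m}$, with $h_k^{n,n}\ne0$. Crosstalk is treated as noise, and $\Gamma$ is the SNR gap.

Most of the analysis concerns one tone, so we drop $k$ and write the user as a subscript. Put $\nu_n\triangleq\Gamma\sigma_n/|h^{n,n}|^2$, $a_{nn}\triangleq0$, and $a_{nm}\triangleq\Gamma|h^{n,m}|^2/|h^{n,n}|^2$ for $m\neq n$. The normalized signal-to-interference-plus-noise ratio (SINR) is

$$\gamma_n(\mathbf s)\triangleq\frac{s_n}{\nu_n+\sum_m a_{nm}s_m}. \tag{1}$$

No assumption is made on the size or symmetry of the $a_{nm}$. Vector inequalities are entrywise.

## III. The Bitloading Problem

### A. Constraints

Each tone may be *shared*, that is, divided into finitely many fractions with their own PSDs and bitloadings. Bits and PSDs are averaged over the fractions. The fractions can be groups of DMT symbols, or neighboring tones with the same channel as in [1, Sec. IV-A]. Section V-D bounds the cost of doing without sharing.

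The average PSDs of user $n$, summed over the tones, may not exceed $P_n$. Spectral masks are excluded, because a mask below the PSD needed for one bit forces the integer rate to zero. Our rounding does preserve masks on the *average* PSD of each tone.

### B. Rate Regions

Let $M$ be the maximum bitloading, with $M=\infty$ allowed. On each fraction, user $n$ may carry

$$0\le b_n\le\min\{M,\log_2(1+\gamma_n(\mathbf s))\}$$

bits. Rates are measured in bits per DMT symbol. Let $\mathcal C_M(\Gamma)$ be the set of nonnegative rate vectors that can be met or exceeded with real $b_n$, and $\mathcal D_M(\Gamma)$ the corresponding set with integer $b_n$. The problem is to determine how much smaller $\mathcal D_M$ can be than $\mathcal C_M$.

### C. Loading Tables

A *table* is a finite list of thresholds $0=\theta_0<\theta_1<\dots<\theta_M$, where level $b$ requires SINR $\theta_b$. The standard table is $\theta_b=2^b-1$. Users may have different tables, marked by a superscript.

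A *loading* is a pair $(\mathbf b,\mathbf s)$ of levels and nonnegative PSDs such that

$$s_n=\theta^n_{b_n}\Big(\nu_n+\sum_m a_{nm}s_m\Big)\quad\forall n. \tag{2}$$

Each $\mathbf b$ belongs to at most one loading. Otherwise, label two solutions so that the largest ratio $s'_n/s_n$ over users with $b_n\ge1$ exceeds one. Since $\nu_n>0$, (2) fails at a user attaining this ratio. Thus there are finitely many loadings.

## IV. Multiuser Rounding

The development has four stages. Section IV-A assigns to each table a smooth function $\psi$ and states that $\psi(\gamma_n)$ can be delivered to all users at once. Section IV-B reduces this to a comparison of two Lagrangians. Section IV-C makes the comparison through an algorithm, and Section IV-D bounds the complexity.

### A. Guaranteed Bitloading

For a table and $\gamma>0$, define a probability distribution on the levels by

$$\omega_b\triangleq\frac1{Z(\gamma)}\frac{\gamma^b}{\theta_1\cdots\theta_b},\qquad Z(\gamma)\triangleq\sum_{b=0}^M\frac{\gamma^b}{\theta_1\cdots\theta_b}.$$

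Its mean and variance are

$$\psi(\gamma)\triangleq\frac{\gamma Z'(\gamma)}{Z(\gamma)},\qquad V(\gamma)=\gamma\psi'(\gamma)>0, \tag{3}$$

and $\psi(0)=0$. Let $T_b\triangleq\sum_{j\ge b}(j-\psi)\omega_j$. Then $T_0=T_{M+1}=0$, and $T_b>0$ for $1\le b\le M$. Define

$$\tau_b\triangleq T_b/\omega_b,\qquad \zeta_{b+1}\triangleq T_{b+1}/\omega_b,\qquad 0\le b\le M.$$

These are the discrete Stein kernels of the distribution (compare [14]). Directly from the definitions,

$$\gamma\tau_b=\theta_b\zeta_b,\qquad 1\le b\le M, \tag{4}$$

$$\tau_b-\zeta_{b+1}=b-\psi,\qquad 0\le b\le M. \tag{5}$$

Identity (4) will make the rounded levels feasible, and (5) will account for their bits.

Call a table *doubling* if $\theta_{b+1}\ge2\theta_b$ for all $b<M$. The standard table is doubling. Call it *factorable* if $Z(\gamma)=\prod_{j=1}^M(1+c_j\gamma)$ with all $c_j>0$.

*Lemma 1:* For a doubling or factorable table, $0=\tau_0<\tau_1<\dots<\tau_M$ at every $\gamma>0$.

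*Proof:* Let $d_b\triangleq\tau_b-\tau_{b-1}$. Then $d_1>0$, and (5) gives $\zeta_b-\zeta_{b+1}=1-d_b$.

For a doubling table, suppose that $d_b>0\ge d_{b+1}$. Then $\zeta_{b+1}\ge1+\zeta_{b+2}\ge1$, so $\zeta_b<\zeta_{b+1}+1\le2\zeta_{b+1}$. By (4),

$$\gamma\tau_b=\theta_b\zeta_b<\theta_{b+1}\zeta_{b+1}=\gamma\tau_{b+1},$$

which is a contradiction.

For a factorable table, $\omega$ is the law of $B=\sum_j\xi_j$, where the $\xi_j$ are independent Bernoulli variables with means $q_j=c_j\gamma/(1+c_j\gamma)$. Since $T_b$ is the covariance of $B$ with the indicator of $\{B\ge b\}$, it equals $\sum_jq_j(1-q_j)\Pr(B-\xi_j=b-1)$. Hence

$$\tau_b=\sum_j(1-q_j)\Pr(\xi_j=1\mid B=b). \tag{6}$$

The odds of $\xi_j=1$ given $B=b$ are

$$\frac{q_j\Pr(B-\xi_j=b-1)}{(1-q_j)\Pr(B-\xi_j=b)}.$$

They are nondecreasing in $b$, because a sum of independent Bernoulli variables has a log-concave law by Newton's inequalities. The conditional probabilities in (6) add up to $b$. Thus $d_b$ is a convex combination of the positive numbers $1-q_j$. ■

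*Theorem 1:* Let each user have a doubling or factorable table, with function $\psi_n$ given by (3). For any channel and any $\bar{\mathbf s}\ge\mathbf 0$, the tone can be shared between at most $2N+1$ loadings so that every user $n$ has average level at least $\psi_n(\gamma_n(\bar{\mathbf s}))$ and average PSD at most $\bar s_n$.

The proof is completed in Section IV-C.

### B. Dual Form

For weights $\mathbf w$ and multipliers $\boldsymbol\lambda$, define

$$L(\mathbf b,\mathbf s)\triangleq\mathbf w^T\mathbf b-\boldsymbol\lambda^T\mathbf s,\qquad G(\mathbf s)\triangleq\sum_nw_n\psi_n(\gamma_n(\mathbf s))-\boldsymbol\lambda^T\mathbf s.$$

The first is the per-tone Lagrangian of [1].

*Lemma 2:* Theorem 1 holds if, for all strictly positive $\mathbf w$ and $\boldsymbol\lambda$, some loading has $L(\mathbf b,\mathbf s)\ge G(\bar{\mathbf s})$.

*Proof:* Let $\mathcal K$ consist of the pairs $(\mathbf y,\mathbf z)$ for which some sharing has average levels at least $\mathbf y$ and average PSDs at most $\mathbf z$. As there are finitely many loadings, $\mathcal K$ is closed and convex.

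Suppose that the target pair in Theorem 1 lies outside $\mathcal K$. Then some functional $\mathbf w^T\mathbf y-\boldsymbol\lambda^T\mathbf z$ is strictly larger at the target than its supremum over $\mathcal K$. Finiteness of the supremum forces $\mathbf w,\boldsymbol\lambda\ge\mathbf0$. Thus $G(\bar{\mathbf s})>L(\mathbf b,\mathbf s)$ for every loading. These finitely many strict inequalities survive a small increase of all weights and multipliers, contrary to the hypothesis.

Carathéodory's theorem reduces the number of loadings to $2N+1$. ■

### C. Algorithm

Fix strictly positive $\mathbf w$ and $\boldsymbol\lambda$, and a PSD vector $\mathbf p\ge\mathbf 0$. Users with $p_n=0$ stay silent and are omitted from the formulas below. For the others, evaluate $\gamma_n$, $\psi_n$, $V_n$, $\tau^n_b$ and $\zeta^n_b$ at $\mathbf p$. Put $I_n\triangleq\nu_n+\sum_ma_{nm}p_m$ and

$$f_n\triangleq w_nV_n,\qquad F_{nm}\triangleq\frac{f_na_{nm}p_m}{I_n},\qquad u_n\triangleq\frac{f_n\nu_n}{I_n},\qquad v_n\triangleq\lambda_np_n.$$

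Let $\delta_n\triangleq p_n\,\partial G/\partial s_n$, evaluated at $\mathbf p$. The definition of $I_n$, and differentiation using (1) and (3), give

$$\mathbf u+\mathbf F\mathbf 1=\mathbf f,\qquad \mathbf v+\mathbf F^T\mathbf 1=\mathbf f-\boldsymbol\delta. \tag{7}$$

At a stationary point of $G$, the network and its transpose therefore have the same totals. The algorithm works with their average

$$\mathbf S\triangleq\tfrac12(\mathbf F+\mathbf F^T),\qquad\mathbf r\triangleq\tfrac12(\mathbf u+\mathbf v).$$

With a level vector $\mathbf b$ it associates the virtual powers and virtual interference

$$x_n\triangleq\tau^n_{b_n}/V_n,\qquad \mathbf J\triangleq\mathbf r+\mathbf S\mathbf x. \tag{8}$$

---

**Algorithm 1** Multiuser rounding

**Input:** $\mathbf w$, $\boldsymbol\lambda$, $\mathbf p$, and a tolerance $\eta\ge0$

1. Set $\mathbf b=\mathbf 0$.
2. While one of the following moves is available, make one and update (8):
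   - if $b_n\ge1$ and $J_n>w_n\zeta^n_{b_n}$, decrease $b_n$ by one;
   - if $J_n<w_n\zeta^n_{b_n+1}-2\eta$, increase $b_n$ by one.
3. Solve (2) for $\mathbf s$ and return $(\mathbf b,\mathbf s)$.

---

No user passes its top level, since $\zeta_{M+1}=0<J_n$. The algorithm never tests whether the levels are feasible in the true channel. Feasibility follows from the stopping rule.

*Theorem 2:* For doubling or factorable tables, Algorithm 1 terminates and returns a loading. With $\mathbf x$ at its final value,

$$L(\mathbf b,\mathbf s)\ge G(\mathbf p)+\tfrac12\boldsymbol\delta^T(\mathbf x-\mathbf 1)-2N\eta. \tag{9}$$

*Proof:* See Appendix A. ■

*Proof of Theorem 1:* The $\psi_n$ are bounded and $\boldsymbol\lambda>\mathbf 0$, so $G$ has a maximizer $\mathbf p\ge\mathbf 0$. There $\boldsymbol\delta=\mathbf 0$. With $\eta=0$, Theorem 2 gives a loading with $L\ge G(\mathbf p)\ge G(\bar{\mathbf s})$, and Lemma 2 applies. ■

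### D. Complexity

The proof just given uses a global maximizer, and global spectrum optimization is NP-hard in general [6]. However, (9) needs only approximate stationarity. Given spectra can therefore be rounded without a search that is exponential in $N$.

*Theorem 3:* Fix a factorable table, common to all users, and count real arithmetic operations. Let $0<\epsilon\le1/2$ and $\bar{\mathbf s}\ge\mathbf 0$.

1. For positive $\mathbf w,\boldsymbol\lambda$ with $\sum_nw_n\le1$, a loading with $L\ge G(\bar{\mathbf s})-3\epsilon$ can be found in $\mathcal O(N^3+N^2\epsilon^{-4})$ operations.
2. With $\mathcal O(N^2\epsilon^{-4})$ such computations, one can find a sharing with average levels at least $\psi(\gamma_n(\bar{\mathbf s}))-\epsilon$ and average PSDs at most $\bar s_n$.

*Proof:* See Appendix B. ■

The implied constants depend on the table but not on the channel. For the tables used below, our bounds on them grow exponentially in $M$.

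## V. Performance

### A. Guarantee in Closed Form

Theorem 1 applies to the standard table directly, but a slightly more demanding table gives a simpler formula. For $Q>1$, put $c_j\triangleq Q^{-j}/(1-Q^{-M})$. The $q$-binomial theorem states that

$$\prod_{j=1}^M(1+Q^{-j}t)=\sum_{b=0}^M t^b\,Q^{-b(b+1)/2}\prod_{i=1}^b\frac{1-Q^{-(M-i+1)}}{1-Q^{-i}}.$$

Taking ratios of consecutive coefficients shows that $\prod_j(1+c_j\gamma)$ is the polynomial $Z$ of the table

$$\theta_b=(Q^b-1)\frac{1-Q^{-M}}{1-Q^{-(M-b+1)}}\ge Q^b-1,\qquad 1\le b\le M.$$

For $Q=2$, level $b$ of this table supports $b$ bits. Theorems 1 and 3 apply with $\psi$ equal to

$$\phi_M(\gamma)\triangleq\sum_{j=1}^M\frac{\gamma}{\gamma+Q^j(1-Q^{-M})}. \tag{10}$$

As $M\to\infty$, this tends to $\phi_\infty(\gamma)\triangleq\sum_{j\ge1}\gamma/(\gamma+Q^j)$. Table I gives some values.

**TABLE I**
**Bits per Tone for $Q=2$ and No Maximum Bitloading**

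| SINR $\gamma$ | Continuous | Rounded down | $\phi_\infty(\gamma)$ |
|---|---|---|---|
| 0.1 | 0.138 | 0 | 0.097 |
| just below 1 | 1.000 | 0 | 0.764 |
| just below 3 | 2.000 | 1 | 1.636 |
| just below 15 | 4.000 | 3 | 3.535 |
| just below 255 | 8.000 | 7 | 7.502 |

Let $\kappa\triangleq\ln Q/(Q-1)$, so that $\int_0^1\kappa Q^t\,dt=1$. The function $z/(1+z)$ is strictly concave. For $z>0$, Jensen's inequality gives

$$\frac z{1+z}>\int_0^1\frac{\kappa zQ^t}{1+\kappa zQ^t}\,dt=\log_Q\frac{1+\kappa Qz}{1+\kappa z}. \tag{11}$$

Summing over $z=Q^{-j}\gamma$, $j\ge1$, yields

$$\phi_\infty(\gamma)>\log_Q(1+\kappa\gamma),\qquad\gamma>0. \tag{12}$$

### B. Worst-Case Loss

*Theorem 4:* Under the constraints of Section III-A, the following hold for all $N$, $K$, channels and power budgets.

1. If $4\le M\le\infty$, then $(\ln2)\,\mathcal C_M(\Gamma)\subseteq\mathcal D_M(\Gamma)$.
2. $\mathcal C_\infty(\Gamma/\ln2)\subseteq\mathcal D_\infty(\Gamma)$.
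3. For each $\mathbf R\in\mathcal C_\infty(\Gamma)$ there is $\mathbf R'\in\mathcal D_\infty(\Gamma)$ with $R_n'\ge R_n-(\frac12+10^{-11})K$ for all $n$.

In parts 1 and 2, $\ln2$ cannot be replaced by a larger number. In part 3, the coefficient of $K$ cannot be replaced by a number below $\frac12$.

*Proof:* Set $Q=2$, so that $\kappa=\ln2$. We apply Theorem 1, with (10), to each fraction of each tone of a continuous allocation. The power constraints are preserved, and it remains to compare bits.

*Part 1.* Every point of $\mathcal C_\infty$ lies in $\mathcal C_M$ for large $M$, so we may take $M$ finite. Since $\phi_M$ is increasing, it suffices to show that $\phi_M(\gamma)\ge\ln(1+\gamma)$ on $[0,2^M-1]$.

Put $\alpha\triangleq\kappa/(1-2^{-M})$. Summing (11) over $z=c_j\gamma$ reduces the claim to $H(\gamma)\ge0$, where

$$H(\gamma)\triangleq\ln\frac{1+\alpha\gamma}{1+2^{-M}\alpha\gamma}-\kappa\ln(1+\gamma).$$

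We have

$$H'(\gamma)=\frac{\kappa}{(1+\alpha\gamma)(1+2^{-M}\alpha\gamma)}-\frac{\kappa}{1+\gamma}.$$

For $\gamma>0$ this has the sign of the decreasing function $1-\alpha(1+2^{-M})-2^{-M}\alpha^2\gamma$. Hence $H$ is smallest at an endpoint. Now $H(0)=0$ and

$$H(2^M-1)=\ln\frac{1+\kappa2^M}{1+\kappa}-\kappa^2M.$$

This exceeds $0.04$ for $M=4$. For $M\ge5$ it is at least $M\kappa(1-\kappa)-\ln(1+1/\kappa)>0.21M-0.9>0$.

*Part 2.* Replacing $\Gamma$ by $\Gamma/\kappa$ replaces $\gamma$ by $\kappa\gamma$. An allocation involves finitely many SINR values and (12) is strict. Thus one finite $M$ gives $\phi_M(\gamma)\ge\log_2(1+\kappa\gamma)$ for all of them.

*Part 3.* For $\gamma>0$, let $X$ be the logistic variable with $\Pr(X>z)=\gamma/(\gamma+2^z)$, and let $X_+\triangleq\max(X,0)$. Integrating and summing this tail give

$$\mathsf EX_+=\log_2(1+\gamma),\qquad\mathsf E\lfloor X_+\rfloor=\phi_\infty(\gamma).$$

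The difference is at most the mean of the fractional part $\{X\}$. With $\mu\triangleq2\pi^2/\ln2$, the logistic characteristic function satisfies $|\mathsf Ee^{2\pi ilX}|=\mu l/\sinh(\mu l)$. The series $\{z\}=\frac12-\sum_{l\ge1}\sin(2\pi lz)/(\pi l)$ converges boundedly for noninteger $z$. Therefore

$$\mathsf E\{X\}\le\frac12+\frac\mu\pi\sum_{l\ge1}\frac1{\sinh(\mu l)}<\frac12+8\times10^{-12}.$$

A large finite $M$ then proves part 3.

*Sharpness of parts 1 and 2.* Take one line and one tone, and let $\gamma=P_1/\nu_1$. Since $b\le2^b-1$ for integers $b\ge0$, the integer rate is at most $\gamma$. For any $\kappa'>\ln2$, both $\kappa'\log_2(1+\gamma)$ and $\log_2(1+\kappa'\gamma)$ exceed $\gamma$ when $\gamma$ is small.

*Sharpness of part 3.* Take two lines and one tone. For a large integer $t$, set $P_1=P_2=1$, $\nu_1=\nu_2=\nu=2^{-6t}$, and $a_{12}=a_{21}=a$, where

$$a^{-2}=(2^{7t}-1)(2^t-1).$$

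At full power, both continuous rates are $4t+o(1)$.

All PSDs satisfy $\gamma_1\gamma_2<a^{-2}$. Over integers $b_1,b_2\le7t$ with $b_1+b_2\ge8t$, the minimum of $(2^{b_1}-1)(2^{b_2}-1)$ is $a^{-2}$. So an integer loading has either $b_1+b_2\le8t-1$ or $b\triangleq\max(b_1,b_2)>7t$. In the second case $s_1+s_2\ge\nu(2^b-1)$. As $b/(2^b-1)$ is decreasing, both cases satisfy

$$b_1+b_2\le8t-1+\frac{14t}{\nu(2^{7t}-1)}(s_1+s_2).$$

Averaging bounds the integer sum rate by $8t-1+o(1)$. One of the lines loses at least $\frac12-o(1)$ bit. ■

Part 2 needs $M=\infty$. With finite $M$, a line that averages $M$ bits must carry $M$ bits on every fraction. Strong crosstalk can then deny its neighbor even one bit, while continuous loading still gives the neighbor a positive rate.

*Corollary 1:* Suppose that bitloadings are multiples of $\beta>0$, with no maximum. Then part 2 of Theorem 4 holds with $\ln2$ replaced by $\beta\ln2/(2^\beta-1)$, and with no larger number.

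*Proof:* Use (12) with $Q=2^\beta$, letting level $b$ carry $\beta b$ bits. For sharpness, use the single-line example with $b\le(Q^b-1)/(Q-1)$. ■

Steps of one half, one and two bits thus cost 0.77, 1.59 and 3.35 dB, respectively, in the worst case.

### C. Optimality of the Guarantee

The function $\psi$ itself cannot be improved. The *mirror* of a table has thresholds $\theta_b^*\triangleq1/\theta_{M+1-b}$ for $1\le b\le M$. Its polynomial is $Z^*(\gamma)=\theta_1\cdots\theta_M\,\gamma^MZ(1/\gamma)$. Hence mirrors of doubling or factorable tables are again doubling or factorable, and

$$\psi(\gamma)+\psi^*(1/\gamma)=M. \tag{13}$$

*Theorem 5:* Give user 1 any table and user 2 its mirror. For all $\gamma,\epsilon>0$ there are a channel and a PSD vector $\bar{\mathbf s}$ with $\gamma_1(\bar{\mathbf s})=\gamma$ and the following property. Every sharing that gives user 2 an average level of at least $\psi^*(\gamma_2(\bar{\mathbf s}))$ gives user 1 at most $\psi(\gamma)+\epsilon$, whatever power is used.

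*Proof:* For $0<\alpha<1$, take $\bar{\mathbf s}=(1,1)$ and

$$a_{12}=\alpha/\gamma,\qquad \nu_1=(1-\alpha)/\gamma,\qquad a_{21}=\gamma/\alpha,\qquad \nu_2=1-\alpha.$$

Since $a_{12}a_{21}=1$, all PSDs have $\gamma_1\gamma_2<1$. If $b_1+b_2>M$, then $\theta_{b_1}\theta^*_{b_2}\ge1$. Hence every loading has $b_1+b_2\le M$. As $\alpha\to1$ we have $\gamma_2(\bar{\mathbf s})\to1/\gamma$, and (13) completes the proof. ■

The guarantee of Theorem 1 therefore cannot be raised for any table at any positive SINR without being lowered elsewhere.

### D. Operation Without Sharing

The usual Shapley–Folkman argument confines sharing to a few tones.

*Corollary 2:* If $4\le M<\infty$ and $\mathbf R\in\mathcal C_M(\Gamma)$, then a single integer loading on each tone can give every user at least $(\ln2)R_n-2NM$ bits per symbol, within the power budgets.

*Proof:* Take the allocation from Theorem 4 and regard the sizes of its fractions as nonnegative variables. Fixing all rates and total powers, and requiring the fractions of each tone to sum to one, imposes $K+2N$ linear equations. A basic feasible solution has at most $K+2N$ nonzero variables, with at least one on each tone. So at most $2N$ tones are shared, and we silence them. ■

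## VI. Conclusion

This paper determined the worst-case cost of integer bitloading under total power constraints and tone sharing. For maximum bitloadings of at least four, the guaranteed fraction of the rate is exactly $\ln2$. Without a maximum, the worst loss is 1.59 dB in SNR gap, or essentially half a bit per line and tone. None of these figures grows with the number of lines or the strength of the crosstalk.

The proofs use only the form (1) of the SINR, so they also apply to wireless power control with average power constraints. The worst-case loss under masks that leave room for several bits is not settled here.

## Appendix A
## Proof of Theorem 2

We first show that the algorithm stops. We then bound the weighted bits, and finally construct PSDs in the true channel.

*Lemma 3:* Step 2 of Algorithm 1 terminates.

*Proof:* Put $\Delta_j^n\triangleq(\tau^n_j-\tau^n_{j-1})/V_n$, which is positive by Lemma 1. Define

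$$\Phi(\mathbf b)\triangleq\sum_n\sum_{j=1}^{b_n}(w_n\zeta_j^n-\eta)\Delta^n_j-\mathbf r^T\mathbf x-\tfrac12\mathbf x^T\mathbf S\mathbf x.$$

The matrix $\mathbf S$ is symmetric with zero diagonal. Hence $J_n$ does not depend on $b_n$, and raising $b_n$ from $j-1$ to $j$ changes $\Phi$ by $\Delta^n_j(w_n\zeta^n_j-\eta-J_n)$. A move of the algorithm between these two levels, in either direction, therefore increases $\Phi$ by more than $\eta\Delta_j^n\ge0$. There are finitely many level vectors. ■

At termination,

$$J_n\ge w_n\zeta^n_{b_n+1}-2\eta\quad\text{for all }n, \tag{14}$$

$$J_n\le w_n\zeta^n_{b_n}\quad\text{if }b_n\ge1. \tag{15}$$

*Lemma 4:* At termination,

$$\mathbf w^T\mathbf b-\mathbf r^T\mathbf x\ge G(\mathbf p)+\tfrac12\boldsymbol\delta^T(\mathbf x-\mathbf 1)-2N\eta.$$

*Proof:* Averaging the equations in (7) gives $\mathbf S\mathbf 1=\mathbf f-\mathbf r-\boldsymbol\delta/2$. Summing their entries gives $\mathbf 1^T\mathbf u=\mathbf 1^T\mathbf v+\mathbf 1^T\boldsymbol\delta$, so $\mathbf 1^T\mathbf r=\boldsymbol\lambda^T\mathbf p+\mathbf 1^T\boldsymbol\delta/2$. By (8),

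$$\mathbf 1^T\mathbf J=\boldsymbol\lambda^T\mathbf p+\mathbf f^T\mathbf x-\mathbf r^T\mathbf x-\tfrac12\boldsymbol\delta^T(\mathbf x-\mathbf 1).$$

Also $f_nx_n=w_n\tau^n_{b_n}$, so (5) and (14) give

$$\sum_nw_n(b_n-\psi_n)=\mathbf f^T\mathbf x-\sum_nw_n\zeta^n_{b_n+1}\ge\mathbf f^T\mathbf x-\mathbf 1^T\mathbf J-2N\eta.$$

Substituting for $\mathbf 1^T\mathbf J$ proves the lemma. ■

*Lemma 5:* At termination, (2) has a unique solution $\mathbf s$. It satisfies $\mathbf s\ge\mathbf 0$ and $\boldsymbol\lambda^T\mathbf s\le\mathbf r^T\mathbf x$.

*Proof:* Users with $b_n=0$ have $x_n=s_n=0$. If there are no others, we are done. Otherwise restrict all vectors and matrices to the users with $b_n\ge1$.

Let $\mathbf D$ be diagonal with $D_{nn}\triangleq f_n\gamma_n/\theta^n_{b_n}$. Under the substitution $s_n=p_ny_n$, system (2) becomes

$$(\mathbf D-\mathbf F)\mathbf y=\mathbf u. \tag{16}$$

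By (4) and (15), $D_{nn}x_n=w_n\zeta^n_{b_n}\ge J_n$. With $\mathbf W\triangleq\mathbf D-\mathbf S$, this reads

$$\mathbf W\mathbf x\ge\mathbf r>\mathbf 0. \tag{17}$$

Since $\mathbf x>\mathbf 0$, the symmetric matrix $\operatorname{diag}(\mathbf x)\,\mathbf W\operatorname{diag}(\mathbf x)$ has positive row sums and nonpositive off-diagonal entries. It is thus strictly diagonally dominant with positive diagonal, and $\mathbf W$ is positive definite. As $\mathbf W$ is the symmetric part of $\mathbf D-\mathbf F$, (16) has a unique solution.

Write $\mathbf y=\mathbf y_+-\mathbf y_-$ in positive and negative parts. Then

$$0\le\mathbf y_-^T\mathbf u=-\mathbf y_-^T\mathbf F\mathbf y_+-\mathbf y_-^T\mathbf W\mathbf y_-,$$

which forces $\mathbf y_-=\mathbf 0$. The same argument, with $\mathbf S$ and $\mathbf r$ in place of $\mathbf F$ and $\mathbf u$, shows that $\mathbf z\triangleq\mathbf W^{-1}\mathbf r\ge\mathbf 0$.

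Finally, $\mathbf v=2\mathbf r-\mathbf u$, and (16) gives $\mathbf u^T\mathbf y=\mathbf y^T\mathbf W\mathbf y$. Hence

$$\begin{aligned}\boldsymbol\lambda^T\mathbf s=\mathbf v^T\mathbf y&=2\mathbf r^T\mathbf y-\mathbf y^T\mathbf W\mathbf y\\&=\mathbf r^T\mathbf z-(\mathbf y-\mathbf z)^T\mathbf W(\mathbf y-\mathbf z)\\&\le\mathbf r^T\mathbf z\le(\mathbf W\mathbf x)^T\mathbf z=\mathbf r^T\mathbf x,\end{aligned}$$

where the last inequality uses (17). ■

Lemmas 3–5 prove Theorem 2.

## Appendix B
## Proof of Theorem 3

*Cost of Algorithm 1.* Let $\rho\triangleq\max_jc_j/\min_jc_j$. In the notation of Lemma 1, put $\bar q\triangleq\min_j(1-q_j)$. Every $1-q_j$ lies in $[\bar q,\rho\bar q]$. Since $V=\sum_jq_j(1-q_j)$, we have $\psi\bar q\le V\le M\rho\bar q$. The proof of Lemma 1 gives $\bar q\le d_b\le\min(1,\rho\bar q)$. With (5), it follows that

$$\Delta^n_j\ge\frac1{M\rho},\qquad 0\le x_n\le\frac{M\rho}{\psi_n},\qquad\zeta^n_j\le\psi_n. \tag{18}$$

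The potential $\Phi$ starts at zero and never exceeds $\sum_nw_n\psi_nx_n\le M\rho$. By the proof of Lemma 3, there are at most $M^2\rho^2/\eta$ moves when $\eta>0$. Each costs $\mathcal O(N)$ operations, and step 3 costs $\mathcal O(N^3)$.

*Part 1.* Put $\epsilon_1\triangleq\epsilon^2/(M\rho)$. Starting from $\mathbf p=\bar{\mathbf s}$, repeatedly apply the first applicable rule.

- (a) If $G(\mathbf p)\le0$, return the zero loading.
- (b) If some user has $p_n>0$ and $\psi_n<\epsilon$, set that $p_n$ to zero.
- (c) If $\|\boldsymbol\delta\|_1>\epsilon_1$, multiply each $p_n$ by $\exp(t\operatorname{sign}\delta_n)$, where $t=\epsilon_1/(3M)$.
- (d) Otherwise, return the output of Algorithm 1 with $\eta=\epsilon/(2N)$.

Rule (b) is used at most once per user and lowers $G$ by at most $w_n\epsilon$. Its total effect is at most $\epsilon$.

For rule (c), regard $G$ as a function of $t\in[0,1/3]$. Its derivative at zero is $\|\boldsymbol\delta\|_1$. For users with $p_n>0$, the first two derivatives of $\ln\gamma_n$ are at most 2 and 1 in absolute value. The first two derivatives of $\psi$ with respect to $\ln\gamma$ are at most $M/4$ in absolute value. Since $G(\mathbf p)>0$, we also have $\boldsymbol\lambda^T\mathbf p<M$. Thus

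$$|G''|\le 5M/4+e^{1/3}M<3M,$$

and rule (c) increases $G$ by at least $\epsilon_1^2/(6M)$. As $G\le M$, it is used $\mathcal O(\epsilon^{-4})$ times. Each use of (b) or (c) costs $\mathcal O(N^2)$ operations.

At all times $G(\mathbf p)\ge G(\bar{\mathbf s})-\epsilon$, so rule (a) returns a valid answer. Under rule (d), (18) gives $|x_n-1|\le M\rho/\epsilon$. Then (9) gives

$$L\ge G(\mathbf p)-\epsilon/2-\epsilon\ge G(\bar{\mathbf s})-3\epsilon.$$

*Part 2.* We use Blackwell's averaging argument [15]. Omit users with $\bar s_n=0$. To a loading assign the vector $\mathbf g\in\mathbb R^{2N}$ with entries $\psi(\gamma_n(\bar{\mathbf s}))-b_n$ and $s_n/\bar s_n-1$. All entries are at least $-M$.

Given a probability vector $\mathbf m\in\mathbb R^{2N}$, put $\mathbf m'\triangleq(1-\epsilon)\mathbf m+\epsilon\mathbf 1/(2N)$. Read its entries as the numbers $w_n$ and $\lambda_n\bar s_n$. Part 1 returns a loading with

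$$\mathbf m'^T\mathbf g=G(\bar{\mathbf s})-L\le3\epsilon.$$

Since $\mathbf g+M\mathbf 1\ge\mathbf 0$, this implies

$$\|\mathbf g\|_1=\mathcal O(N/\epsilon),\qquad\mathbf m^T\mathbf g\le\frac{M+3\epsilon}{1-\epsilon}-M\le\epsilon_2\triangleq2(M+3)\epsilon.$$

Let $\mathbf e^{(t)}\triangleq\sum_{i\le t}(\mathbf g^{(i)}-\epsilon_2\mathbf 1)$. At call $t+1$, choose $\mathbf m$ proportional to the positive part $\mathbf e^{(t)}_+$, or arbitrarily if this is zero. Then

$$\|\mathbf e^{(t+1)}_+\|_2^2\le\|\mathbf e^{(t)}_++\mathbf g^{(t+1)}-\epsilon_2\mathbf 1\|_2^2\le\|\mathbf e^{(t)}_+\|_2^2+\mathcal O(N^2/\epsilon^2).$$

After $T=\mathcal O(N^2\epsilon^{-4})$ calls, every entry of the average of the $\mathbf g^{(i)}$ is at most $\epsilon_3\triangleq\epsilon_2+\epsilon$.

Use each of these loadings on a fraction $1/(T(1+\epsilon_3))$ of the tone, and leave the rest silent. The average PSDs are then at most $\bar s_n$, and the average levels are at least $\psi(\gamma_n(\bar{\mathbf s}))-(M+1)\epsilon_3$. Rescaling $\epsilon$ by a constant completes the proof. ■

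## References

[1] R. Cendrillon, W. Yu, M. Moonen, J. Verlinden, and T. Bostoen, "Optimal multiuser spectrum balancing for digital subscriber lines," *IEEE Trans. Commun.*, vol. 54, no. 5, pp. 922–933, May 2006.

[2] J. Campello, "Practical bit loading for DMT," in *Proc. IEEE Int. Conf. Commun.*, 1999.

[3] N. Papandreou and T. Antonakopoulos, "Bit and power allocation in constrained multicarrier systems: The single-user case," *EURASIP J. Adv. Signal Process.*, Art. 643081, 2008.

[4] M. Wolkerstorfer, J. Jaldén, and T. Nordström, "Column generation for discrete-rate multi-user and multi-carrier power control," *IEEE Trans. Commun.*, vol. 60, no. 9, 2012.

[5] W. Yu and R. Lui, "Dual methods for nonconvex spectrum optimization of multicarrier systems," *IEEE Trans. Commun.*, vol. 54, no. 7, pp. 1310–1322, 2006.

[6] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, pp. 57–73, 2008.

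[7] R. Ferrari, R. R. Lopes, and J. M. T. Romano, "On the convergence of iterative discrete bitloading for autonomous spectrum management in DSL systems," in *Proc. XXVII Simp. Brasileiro de Telecomunicações*, 2009.

[8] O. Goussevskaia, M. M. Halldórsson, and R. Wattenhofer, "Algorithms for wireless capacity," arXiv:1203.0536.

[9] G. Even, Y. Matsri, and M. Medina, "Multi-hop routing and scheduling in wireless networks in the SINR model," arXiv:1104.1330.

[10] T. Kesselheim, "Approximation algorithms for wireless link scheduling with flexible data rates," arXiv:1205.1331.

[11] L. Lovász, "On decomposition of graphs," *Studia Sci. Math. Hungar.*, vol. 1, pp. 237–238, 1966.

[12] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Nat. Acad. Sci. USA*, vol. 79, pp. 2554–2558, 1982.

[13] A. Gaudillière and C. Landim, "A Dirichlet principle for non reversible Markov chains and some recurrence theorems," arXiv:1111.2445.

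[14] C. Stein, *Approximate Computation of Expectations*. Hayward, CA: Inst. Math. Statist., 1986.

[15] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, pp. 1–8, 1956.
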